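# Learning the Kalman Filter with a Single Riccati Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhang, Hu, and Başar on receding-horizon policy gradient for Kalman filtering. The theorem states that solving $\mathcal O(\log\epsilon^{-1})$ one-step problems to accuracy $\mathcal O(\epsilon)$ produces a stable filter within $\epsilon$ of the Kalman filter. Our proof consists of one chain of matrix inequalities and one induction. It covers open-loop unstable systems, and it shows that every stage but the last can tolerate an error of order $\sqrt\epsilon$, whatever the horizon. We also extend the argument to the case where independent errors in both filter matrices propagate through the true least-squares problems.

## 1. Introduction

Policy gradient (PG) methods are harder to analyze for filters than for static feedback gains, because a filter is itself a dynamical system. Zhang, Hu, and Başar [ZHB23] approached this difficulty with receding-horizon PG (RHPG), which learns a time-varying filter one step at a time and returns the last step. Their main theorem [ZHB23, Theorem 3.3] shows that the errors made along the way do not spoil the output. It reduces the sample complexity of learning the Kalman filter (KF) to that of quadratic minimization.

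The existing analyses have two layers. They first show that the exact Riccati recursion converges, and then bound the drift of the inexact recursion from the exact one. In [ZHB23], the drift bound is multiplied at each stage by a constant that may exceed one. The follow-up [ZMBB23] and the control counterpart [ZB23] use the same two layers. For the control problem, Neshaei Moghaddam, Olshevsky, and Gharesifard [NOG25] observed that this exponential accumulation affects the claimed rate. They reduced it to linear accumulation using the nonexpansiveness of the Riccati map in a Riemannian metric. Theirs is the closest earlier proof that we know.

In this work, we compare the inexact recursion directly with the steady-state filter. The steady-state gain is a feasible choice at every stage, so one fixed contraction damps both the initial error and all optimization errors. The exact finite-horizon recursion never appears. We therefore need no Riccati convergence theorem, Riccati difference lemma, Riemannian metric, or backward schedule of tolerances. Appendices A and B contain the entire proof.

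The ingredients are classical. Comparison with the optimal closed loop is used for exact value iteration by Lee [Lee21], and for local robustness to model errors by Song, Wu, and Iannelli [SWI24]. The identities (2.3) and (A.1) are standard and also appear in [ZHB23]; see [RSB26] for their use in inexact policy iteration. Our contribution is to show that these ingredients suffice for the RHPG theorem. Theorem 3.3 and Sections 4–5 are supplements on which that proof does not depend.

### A. Notations

We write $\|X\|$, $\|X\|_F$, and $\rho(X)$ for the spectral norm, Frobenius norm, and spectral radius. Symmetric matrices are compared in the semidefinite order. For a random vector $u$, let $\langle u\rangle=\mathbb E[uu^\top]$ and $|u|=\|\langle u\rangle\|^{1/2}$. Then $|\cdot|$ is a norm and $|Xu|\le\|X\||u|$. Projecting the entries of $u$ orthogonally onto a subspace of $L^2$ does not increase $|u|$.

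## 2. Preliminaries

### A. One-Step Kalman Filtering

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{2.1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$, and $v_t\sim\mathcal N(0,V)$ are independent, $W,V>0$, and $(C,A)$ is observable.

A predictor with gain $L$ maps an error covariance $P\ge0$ to
$$\Phi(L,P)=(A-LC)P(A-LC)^\top+LVL^\top+W. \tag{2.2}$$
Define
$$S(P)=V+CPC^\top,\qquad K(P)=APC^\top S(P)^{-1},$$
$$\mathcal R(P)=APA^\top+W-K(P)S(P)K(P)^\top.$$
Expanding both sides gives
$$\Phi(L,P)=\mathcal R(P)+(L-K(P))S(P)(L-K(P))^\top. \tag{2.3}$$
Thus $K(P)$ is the best one-step gain. The corresponding filter parameters are $\pi(P)=[\,A-K(P)C\ \ \ K(P)\,]$.

### B. Infinite-Horizon Kalman Filtering

Let $\Sigma$ be the positive definite solution of $\Sigma=\mathcal R(\Sigma)$. The KF is $\hat x_{t+1}=F\hat x_t+L^*y_t$, where
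$$\pi^*=[\,F\ \ L^*\,]=\pi(\Sigma).$$
As in [ZHB23], we assume $X_0>\Sigma$. We exclude the trivial case $A=0$, in which the horizon formula below is undefined. Since $L^*V=F\Sigma C^\top$, it follows that $F\ne0$.

Let $\kappa$ be the condition number of $\Sigma$, and put
$$H=\Sigma/\lambda_{\min}(\Sigma),\qquad \|X\|_*=\|H^{-1/2}XH^{1/2}\|,\qquad \gamma=\|F\|_*.$$
By these definitions,
$$I\le H\le\kappa I,\qquad FHF^\top\le\gamma^2H. \tag{2.4}$$
Moreover, $\Sigma=\Phi(L^*,\Sigma)\ge F\Sigma F^\top+W$ gives $\gamma^2\le1-\lambda_{\min}(W)/\|\Sigma\|<1$.

The weighted norm printed in [ZHB23] corresponds to $H=\|\Sigma\|\Sigma^{-1}$. We use the orientation for which the filter Riccati equation guarantees $\gamma<1$. Our proofs need only (2.4) and $\gamma<1$, so they also cover the printed norm whenever $F$ is a strict contraction in it.

## 3. Receding-Horizon Policy Gradient

### A. Contraction Toward the Steady State

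For $d\ge0$, define the order interval
$$\mathcal I(d)=\{P:\ \Sigma\le P\le\Sigma+dH\},$$
and set
$$d_0=\|X_0-\Sigma\|_*,\qquad \ell=\frac{\kappa\|F\|\|C\|}{\lambda_{\min}(V)}.$$
We have $X_0\in\mathcal I(d_0)$, because $\|X_0-\Sigma\|=\rho(X_0-\Sigma)\le d_0$ and $H\ge I$.

**Lemma 3.1.** *If $P\in\mathcal I(d)$, then $\mathcal R(P)\in\mathcal I(\gamma^2d)$ and $\|K(P)-L^*\|\le\ell d$.*

The proof is in Appendix A. Iterating the lemma shows that exact dynamic programming returns an $\epsilon$-accurate gain once the horizon reaches
$$N_0(\epsilon)=1+\frac{\log(\ell d_0/\epsilon)}{2\log(1/\gamma)}. \tag{3.1}$$
This is the horizon of [ZHB23, Theorem 3.1].

### B. The Algorithm

Set $\hat x_0=\bar x_0$ and $z_h=[\hat x_h^\top\ y_h^\top]^\top$. At stage $h=0,\dots,N-1$, RHPG freezes the earlier filters and approximately minimizes
$$\mathcal J_h(\pi)=\mathbb E\|x_{h+1}-\pi z_h\|^2. \tag{3.2}$$
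Expectations are over a fresh trajectory, with the learned matrices held fixed. The stage produces $\tilde\pi_h=[\tilde A_h\ \tilde B_h]$ and sets $\hat x_{h+1}=\tilde\pi_hz_h$. The algorithm returns $\tilde\pi_{N-1}$.

The error at stage $h$ is $\Delta_h=\tilde\pi_h-\tilde\pi_h^*$, where $\tilde\pi_h^*$ is the optimal filter given the earlier errors. Appendix B of [ZHB23] makes this target precise by propagating the covariance with the computed gains:
$$P_0=X_0,\qquad P_{h+1}=\Phi(\tilde B_h,P_h),\qquad \tilde\pi_h^*=\pi(P_h). \tag{3.3}$$

### C. Bias of the Returned Filter

Given $\epsilon>0$, let
$$c=\sqrt{1+\|C\|^2},\qquad \eta=\min\Big\{1,\frac{\epsilon}{4c\ell}\Big\},\qquad \bar P=\Sigma+(d_0+1)H.$$
The following is the main theorem of [ZHB23], with explicit tolerances.

**Theorem 3.2.** *Let $N\ge N_0(\epsilon/(2c))$ be a positive integer, and let the targets be given by (3.3). Suppose that*
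$$\|\Delta_h\|\le\sqrt{\frac{(1-\gamma^2)\eta}{\|S(\bar P)\|}}\quad(h\le N-2),\qquad \|\Delta_{N-1}\|\le\frac{\epsilon}{4\sqrt\kappa}. \tag{3.4}$$
*Then*
$$\|\tilde\pi_{N-1}-\pi^*\|\le\epsilon,\qquad \rho(\tilde A_{N-1})\le\gamma+\epsilon. \tag{3.5}$$
*In particular, the returned filter is stable if $\epsilon<1-\|F\|_*$.*

The proof is in Appendix B. For $\epsilon\le1$, both tolerances in (3.4) are at least $\epsilon$ divided by a polynomial in the system parameters. Hence the uniform $\mathcal O(\epsilon)$ accuracy assumed in [ZHB23] suffices. Before the last stage, our tolerance has order $\sqrt\epsilon$, compared with $\sqrt{\epsilon/N}$ in [NOG25].

*Remark.* The proof in [ZHB23] takes the horizon $N_0(\epsilon/2)$ and bounds the gain alone. At that horizon, our proof also gives $\|\tilde B_{N-1}-L^*\|\le\epsilon$. The factor $c$ adds a constant number of stages, and it cannot simply be omitted when bounding both matrices. Indeed, replacing $(C,V)$ by $(sC,s^2V)$ divides $\ell$ by $s$, so $N_0(\epsilon/2)\le1$ for large $s$. This replacement does not change the one-stage error $A-K(X_0)C-F$.

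### D. Propagation of Errors in Both Matrices

Recursion (3.3) describes the actual error covariance when $\tilde A_h=A-\tilde B_hC$. A model-free solver need not preserve this relation, and the mismatch multiplies a state that may grow exponentially. We therefore also prove the theorem under its other natural reading, in which $\tilde\pi_h^*$ is a true minimizer of (3.2).

We need one more system constant. Fix a matrix $G$ for which
$$\beta=\max\Big\{\|G\|,\ \sup_t|x_t-Gx_{t+1}|\Big\}<\infty.$$
One may take $G=A^{-1}$ if $A$ is invertible, or $G=0$ if $A$ is stable. In general, $\ker A^{n+1}=\ker A^n$, so some $G$ satisfies $GA^{n+1}=A^n$; the Drazin inverse is an example. For $t\ge n$,
$$x_t-Gx_{t+1}=(I-GA)\sum_{j=0}^{n-1}A^jw_{t-1-j}-Gw_t.$$
The law of this vector does not depend on $t$, so $\beta<\infty$. Put
$$\sigma=\|\bar P\|^{1/2},\qquad b=2(1+c\beta)(1+\sigma)+\|V\|^{1/2},\qquad \Delta_{-1}=0.$$

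**Theorem 3.3.** *Choose $N$ as in Theorem 3.2, and let each $\tilde\pi_h^*$ be any minimizer of (3.2). Suppose that $\langle\hat x_{N-1}\rangle\ge\mu I$ for some $\mu>0$, and that*
$$\|\Delta_h\|\le\frac{\sqrt{(1-\gamma^2)\eta}}{2b}\quad(h\le N-2), \tag{3.6}$$
$$\|\Delta_{N-1}\|+2b(\|F\|+\epsilon)(1+\mu^{-1/2})\|\Delta_{N-2}\|\le\frac{\epsilon}{4\sqrt\kappa}. \tag{3.7}$$
*Then (3.5) holds.*

The proof is in Appendix C. The condition on $\mu$ holds if the last subproblem is $2\mu$-strongly convex, and [ZHB23, Fact 4.1] asserts strong convexity of every subproblem. Section 5 shows that this reading of the theorem is false without some such condition.

## 4. Convergence and Sample Complexity

For completeness, we derive the resulting sample count. Fix a stage $h$, and let $D=n(n+m)$, $Z=\langle z_h\rangle$, $\tau=\operatorname{Tr}Z$, and $J^\circ=\min\mathcal J_h$. Let $\lambda$ be the least positive eigenvalue of $Z$.

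The two-point oracle draws a trajectory, with cost $J(\pi)=\|x_{h+1}-\pi z_h\|^2$, and an independent $U$ uniform on the Frobenius unit sphere. For a radius $\omega>0$, it returns
$$\hat g=\frac{D}{2\omega}\big[J(\pi+\omega U)-J(\pi-\omega U)\big]U.$$

**Proposition 4.1.** *Run $\pi\leftarrow\pi-\alpha\hat g$ with $0<\alpha\le1/(6D\tau)$. The Frobenius distance from the $i$-th iterate to the set of minimizers satisfies*
$$\mathbb E\,\mathrm{dist}_i^2\le(1-2\alpha\lambda)^i\,\mathrm{dist}_0^2+6D\tau J^\circ\alpha/\lambda.$$

The proof is in Appendix D. If the earlier stages satisfy (3.6), Appendix C gives $J^\circ\le\operatorname{Tr}\bar P$. Starting from zero gives $\mathrm{dist}_0^2\le\mathbb E\|x_{h+1}\|^2/\lambda\le e^{\mathcal O(N)}/\lambda$.

Suppose, as in [ZHB23, Fact 4.1], that $\tau$, $1/\lambda$, and $1/\mu$ are bounded independently of $h$ and $\epsilon$. Choose $\alpha$ of order $\xi\delta^2/N$. By Markov's inequality, $\tilde{\mathcal O}(\delta^{-2}/\xi)$ oracle calls then give accuracy $\delta$ with failure probability at most $\xi/N$, when $N=\mathcal O(\log\epsilon^{-1})$.

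Theorem 3.3 needs $\delta$ of order $\epsilon$ at two stages and of order $\sqrt\epsilon$ at the others. A union bound gives (3.5) with $\tilde{\mathcal O}(\epsilon^{-2})$ calls at any fixed confidence $1-\xi$. When the minimizers are unique, the standard entrywise median of independent runs makes the dependence on $1/\xi$ logarithmic.

## 5. An Example

We show that the tolerances in Theorem 3.3 must depend on $\mu$. Take $N\ge2$ and
$$A=\operatorname{diag}(2,0),\qquad C=W=V=I,\qquad X_0=5I,\qquad \bar x_0=(1,0)^\top.$$
Here $\Sigma=\operatorname{diag}(2+\sqrt5,1)<X_0$, and $F$ is diagonal. At time $N-1$, the exact time-varying KF has prediction $(u,0)^\top$ and error covariance $\operatorname{diag}(a,1)$. We have $a\le5$, since the first variance evolves by $a\mapsto1+4a/(1+a)$.

Use this filter through stage $N-2$, but add $\delta>0$ to both entries of the second column of $\tilde B_{N-2}$. Then
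$$\hat x_{N-1}=(u+\delta s,\ \delta s)^\top,$$
where $s$ is the second entry of $y_{N-2}$. The variable $s$ is centered and independent of $(u,x_{N-1})$. The last regression therefore recovers $u$ by subtracting the two coordinates. By (C.1), its unique minimizer has first block
$$\frac{2}{1+a}\begin{bmatrix}1&-1\\0&0\end{bmatrix}.$$
This block is at distance at least $1/3$ from $F$, however small $\delta$ is and however large $N$ is.

## 6. Discussion and Future Directions

Theorems 3.2 and 3.3 place no stability condition on $A$. The cost of solving the subproblems is a separate question. If $\rho(A)>1$, then $\tau$ grows geometrically with $h$, so the uniform bounds assumed in Section 4 fail. We do not claim the $\tilde{\mathcal O}(\epsilon^{-2})$ count for the plain two-point solver in that case. A preconditioned solver is a natural candidate for recovering it, and both theorems would apply to such a solver unchanged.

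## 7. Conclusion

The RHPG error-propagation theorem follows from comparing each stage with the steady-state Kalman gain. The excess covariance contracts by $\gamma^2$ at every stage, while an optimization error adds only a quadratic term. One induction therefore gives both the horizon and the tolerances.

## Appendix

### A. Proof of Lemma 3.1

By (2.3), $\mathcal R(\cdot)\le\Phi(L,\cdot)$ for every $L$. By (2.2), $\Phi$ is monotone in its second argument. Hence
$$\Sigma\le\Phi(K(P),\Sigma)\le\Phi(K(P),P)=\mathcal R(P)\le\Phi(L^*,P)=\Sigma+F(P-\Sigma)F^\top\le\Sigma+\gamma^2dH.$$
Next, $L^*S(P)=A\Sigma C^\top+L^*C(P-\Sigma)C^\top$. Subtracting this from $K(P)S(P)=APC^\top$ gives
$$K(P)-L^*=F(P-\Sigma)C^\top S(P)^{-1}. \tag{A.1}$$
Since $\|P-\Sigma\|\le\kappa d$ and $S(P)\ge V$, this matrix has norm at most $\ell d$. ∎

### B. Proof of Theorem 3.2

*Induction.* We claim that
$$P_h\in\mathcal I(\gamma^{2h}d_0+\eta),\qquad 0\le h\le N-1. \tag{B.1}$$
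This holds at $h=0$. If it holds at some $h\le N-2$, then $P_h\le\bar P$. Since $\tilde B_h-K(P_h)$ is a block of $\Delta_h$, (2.3) and (3.4) give
$$0\le P_{h+1}-\mathcal R(P_h)\le(1-\gamma^2)\eta H. \tag{B.2}$$
By Lemma 3.1, $\mathcal R(P_h)\in\mathcal I(\gamma^{2h+2}d_0+\gamma^2\eta)$. Adding (B.2) proves (B.1) at $h+1$.

*Accuracy.* Put $P=P_{N-1}$ and $d=\gamma^{2(N-1)}d_0+\eta$. The choices of $N$ and $\eta$, together with (3.4), give
$$P\in\mathcal I(d),\qquad c\ell d\le\frac{3\epsilon}{4},\qquad \|\tilde\pi_{N-1}-\pi(P)\|\le\frac{\epsilon}{4\sqrt\kappa}. \tag{B.3}$$
By Lemma 3.1, the matrix $\pi(P)-\pi^*=(K(P)-L^*)[\,-C\ \ I\,]$ has norm at most $c\ell d$. Thus $\|\tilde\pi_{N-1}-\pi^*\|\le\epsilon$.

*Stability.* If $\|F\|\le\gamma$, then $\rho(\tilde A_{N-1})\le\|\tilde A_{N-1}\|\le\gamma+\epsilon$. Otherwise $\gamma<\|F\|$, and (A.1) gives
$$\begin{aligned}\|(K(P)-L^*)C\|_*&\le\gamma\,\|H^{-1/2}(P-\Sigma)H^{-1/2}\|\,\|H^{1/2}C^\top S(P)^{-1}CH^{1/2}\|\\&\le\gamma d\kappa\|C\|^2/\lambda_{\min}(V)\le c\ell d.\end{aligned}$$
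Since $\|X\|_*\le\sqrt\kappa\|X\|$, (B.3) yields
$$\rho(\tilde A_{N-1})\le\|\tilde A_{N-1}\|_*\le\gamma+\frac{3\epsilon}{4}+\frac{\epsilon}{4}.\qquad∎$$

### C. Proof of Theorem 3.3

We establish (B.2) and (B.3) for a different sequence $P_h$. Let $p_h=M_h\hat x_h$ be the $L^2$ projection of $x_h$ onto the span of the entries of $\hat x_h$, and put $P_h=\langle x_h-p_h\rangle$. Then $p_0=\bar x_0$ and $P_0=X_0$.

*The stage optimum.* Put $q=Ap_h+K(P_h)(y_h-Cp_h)$ and
$$e=x_{h+1}-q=(A-K(P_h)C)(x_h-p_h)-K(P_h)v_h+w_h.$$
The vector $e$ is orthogonal to $\hat x_h$. Also,
$$\mathbb E[e(y_h-Cp_h)^\top]=AP_hC^\top-K(P_h)S(P_h)=0.$$
So $e$ is orthogonal to $z_h$, and every minimizer of (3.2) satisfies
$$\tilde\pi_h^*z_h=q=[\,(A-K(P_h)C)M_h\ \ \ K(P_h)\,]z_h,\qquad \langle e\rangle=\mathcal R(P_h). \tag{C.1}$$

*Induction.* We prove (B.1) together with a representation
$$\hat x_h=(I+E_h)p_h+r_h,\qquad \|E_h\|,\ |r_h|\le b\|\Delta_{h-1}\|\le\tfrac12, \tag{C.2}$$
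where $E_h$ is deterministic. The last inequality follows from (3.6). At $h=0$, take $E_0=0$ and $r_0=0$.

Assume both statements at some $h\le N-2$. Then $|x_h-p_h|\le\sigma$, and $|e|\le\sigma$ by Lemma 3.1. Define
$$T=\begin{bmatrix}I+E_h\\ C\end{bmatrix},\qquad \zeta=z_h-TGq=T(x_h-Gx_{h+1}+Ge)+\begin{bmatrix}r_h-(I+E_h)(x_h-p_h)\\ v_h\end{bmatrix}.$$
Since $\|T\|\le2c$, we have $\|TG\|\le b$ and
$$|\zeta|\le2c\beta(1+\sigma)+\tfrac12+\tfrac32\sigma+\|V\|^{1/2}\le b.$$
With $E_{h+1}=\Delta_hTG$, the next estimate is
$$\hat x_{h+1}=q+\Delta_hz_h=(I+E_{h+1})q+\Delta_h\zeta. \tag{C.3}$$

Let $\Pi$ project onto the span of the entries of $\hat x_{h+1}$. These entries are linear in $z_h$, so $\Pi e=0$ and $\Pi q=p_{h+1}$. Applying $\Pi$ to (C.3) proves (C.2) at $h+1$, with $r_{h+1}=\Delta_h\Pi\zeta$. Subtracting the projected identity from (C.3) gives
$$q-p_{h+1}=-(I+E_{h+1})^{-1}\Delta_h(\zeta-\Pi\zeta).$$
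Hence $|q-p_{h+1}|\le2b\|\Delta_h\|$. The vector $q-p_{h+1}$ is linear in $z_h$, and thus orthogonal to $e$. Therefore
$$P_{h+1}=\mathcal R(P_h)+\langle q-p_{h+1}\rangle.$$
Now (3.6) gives (B.2), and (B.1) follows at $h+1$ as before.

*The last stage.* Drop the index $N-1$. By (C.2), $r=(I-(I+E)M)\hat x$, so $\|I-(I+E)M\|\le|r|/\sqrt\mu$. Since $\|(I+E)^{-1}\|\le2$,
$$\|M-I\|\le2\big(\|E\|+|r|/\sqrt\mu\big)\le2b(1+\mu^{-1/2})\|\Delta_{N-2}\|.$$
We have $\langle z\rangle>0$, because $\langle\hat x\rangle>0$ and $V>0$. Thus the matrix displayed in (C.1) is the unique minimizer. By Lemma 3.1, $\|A-K(P)C\|\le\|F\|+c\ell d\le\|F\|+\epsilon$, with $d$ as in Appendix B. It follows from (3.7) that
$$\|\tilde\pi_{N-1}-\pi(P)\|\le\|\Delta_{N-1}\|+(\|F\|+\epsilon)\|M-I\|\le\frac{\epsilon}{4\sqrt\kappa}.$$
This establishes (B.3), from which Appendix B derives (3.5). ∎

### D. Proof of Proposition 4.1

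Condition on the current iterate $\pi$, and let $\Delta$ be its difference from the nearest minimizer. The rows of $\Delta$ lie in the range of $Z$, so
$$\phi:=\mathcal J_h(\pi)-J^\circ=\operatorname{Tr}(\Delta Z\Delta^\top)\ge\lambda\|\Delta\|_F^2.$$
Because $J$ is quadratic, $\hat g=D\operatorname{Tr}(\nabla J(\pi)^\top U)\,U$. Hence $\mathbb E\hat g=2\Delta Z$, and
$$\mathbb E\|\hat g\|_F^2=4D\,\mathbb E\big[\|x_{h+1}-\pi z_h\|^2\|z_h\|^2\big]\le12D\tau(J^\circ+\phi).$$
Here we used Cauchy–Schwarz and the Gaussian bound $\mathbb E\|u\|^4\le3(\mathbb E\|u\|^2)^2$. Consequently,
$$\begin{aligned}\mathbb E\|\Delta-\alpha\hat g\|_F^2&\le\|\Delta\|_F^2-4\alpha\phi+12D\tau\alpha^2(J^\circ+\phi)\\&\le(1-2\alpha\lambda)\|\Delta\|_F^2+12D\tau J^\circ\alpha^2.\end{aligned}$$
The next distance is at most $\|\Delta-\alpha\hat g\|_F$. Taking expectations and summing the geometric series proves the claim. ∎
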